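# A short proof of exponential convergence for sampled CVaR constraints and their minimax limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional value at risk (CVaR) constraints are usually imposed through a sample. Anderson, Xu and Zhang proved that, over a compact decision set, the sampled optimal solutions approach those of the CVaR-constrained problem with exponentially small error probability. They also proved such a bound relative to the robust problem when the confidence level is near one. We give a short, self-contained proof of their theorem. A change of variable puts the CVaR threshold in a compact interval and makes the integrand bounded below, after which a finite cover and Markov's inequality suffice. The first assertion uses convexity, light upper tails, feasibility of the robust problem and a regularity condition on the confidence level. This condition is automatic for the atomless losses of the original setting. In general it excludes at most one level, and an example shows that the exception is needed. The second assertion uses only compactness, continuity and feasibility of the robust problem, and its constants are uniform over all levels near one.

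**Mathematics Subject Classification** 90C15 · 90C34 · 60F10

## 1 Introduction

A bound on conditional value at risk (CVaR) limits the average loss over the worst $1-\beta$ fraction of outcomes. As the confidence level $\beta$ rises to one, it becomes a bound on every possible loss. In applications CVaR has to be estimated from data, and one wants to know how likely the resulting decision is to be far from the correct one.

Throughout, $X\subset\mathbb R^n$ is compact, $\xi$ is a random vector with support $Y\subset\mathbb R^m$, and $h:X\to\mathbb R$ and $g:X\times Y\to\mathbb R$ are continuous. We keep the problem names of Anderson, Xu and Zhang [1]. The constrained risk problem is

$$\text{MnCnCV}(\beta):\qquad \min_{x\in X}\ h(x)\quad\text{s.t.}\quad \mathrm{CVaR}_\beta(g(x,\xi))\le 0,$$

where $\beta\in(0,1)$, and its robust counterpart is

$$\text{MnCnMx}:\qquad \min_{x\in X}\ h(x)\quad\text{s.t.}\quad g(x,y)\le 0\ \text{ for all } y\in Y.$$

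Given independent copies $\xi^1,\dots,\xi^N\in Y$ of $\xi$, the sample average approximation is

$$\text{MnCnCVSA}(\beta):\qquad \min_{x\in X,\ \eta\in\mathbb R}\ h(x)\quad\text{s.t.}\quad \eta+\frac1{(1-\beta)N}\sum_{j=1}^N\big(g(x,\xi^j)-\eta\big)_+\le 0 .$$

Our subject is the main convergence theorem of [1], Theorem 7, which links all three problems. Its first part bounds by $Ce^{-\alpha N}$ the probability that a sampled solution lies at distance $\varepsilon$ or more from the solutions of MnCnCV($\beta$). Its second part does the same for the solutions of MnCnMx when $\beta$ is near one.

The proof in [1] has six steps. It invokes the uniform large deviation theorem of Shapiro and Xu [2, Theorem 5.1], moves an infeasible sampled solution back into the true feasible set, and finishes with a case analysis based on Lipschitz and growth conditions. The second part also rests on Theorems 1, 3 and 4 of [1] and on stability theory for parametric programs.

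We know of no other proof of this theorem, but there are several neighbouring results. Wang and Ahmed [3] obtain exponential bounds for feasible sets defined by expected value constraints. Oliveira and Thompson [4] use chaining and metric regularity to obtain finite-sample bounds under heavier tails. Cherukuri [5] proves exponential convergence for CVaR-based variational inequalities with bounded Lipschitz losses. Lelong, Maume-Deschamps and Thevenot [6] prove consistency and a central limit theorem for CVaR-constrained portfolios. All of these first control the sampling error uniformly in the decision variable. This can give explicit constants, but the theorem of [1] does not require it.

The contributions of this paper are the following.

- We prove both parts of the theorem from one observation: a compact set of infeasible decisions is exponentially unlikely to contain a sample-feasible decision (Lemma 3). No uniform law of large numbers, error bound or stability theorem is used.

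- The shorter proof gives a stronger statement (Theorem 1). The Lipschitz and growth assumptions disappear from both parts. The second part also loses the convexity, moment, Slater and consistent tail assumptions, and holds simultaneously for all $\beta$ near one.

- We settle what happens when losses have atoms, a case outside the convention of [1, Sect. 2]. The first part then holds at every confidence level with at most one exception (Proposition 1), and the exception can occur (Example 1).

The ingredients are classical. The covering by lower envelopes is Wald's [7], and the exponential form of Markov's inequality is Chernoff's [8]. Exponential error bounds have a long history for estimators [9] and for stochastic programs [10]. Our change of variable is a normalization of the scaled CVaR constraint of Nemirovski and Shapiro [11]. Moving an optimal point slightly towards a strictly feasible one is a standard device, used also in Step 1 of the proof in [1]. What we add is the combination: after the change of variable, Wald's argument applies with no integrability assumption and no estimate of the sample quantile.

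Section 2 introduces the change of variable, and Sect. 3 states the convergence theorem and compares it with the original. Section 4 records the deterministic error bounds of [1], which the main proof no longer needs. Proofs are collected in the Appendix.

## 2 A compact form of the CVaR constraint

Put

$$\phi_\beta(x,\eta,y):=\eta+\frac{(g(x,y)-\eta)_+}{1-\beta}.$$

Rockafellar and Uryasev [12] showed that $\mathrm{CVaR}_\beta(g(x,\xi))=\min_{\eta\in\mathbb R}\mathbb E\,\phi_\beta(x,\eta,\xi)$ whenever $g(x,\xi)$ is integrable. As in [1, (27)], we therefore define the feasible set of MnCnCV($\beta$) by

$$\mathcal G(\beta):=\{x\in X:\ \mathbb E\,\phi_\beta(x,\eta,\xi)\le0\ \text{ for some }\eta\in\mathbb R\}.$$

The expectation always exists in $(-\infty,+\infty]$. Replacing it by the sample mean gives the feasible set $\mathcal G_N(\beta)$ of MnCnCVSA($\beta$).

Let $\mathcal G$ be the feasible set of MnCnMx. The set $\{y\in Y:g(x,y)>0\}$ is relatively open in the support $Y$, so it is either empty or has positive probability. Hence, for $x\in X$,

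$$x\in\mathcal G\iff \Pr(g(x,\xi)>0)=0. \tag{1}$$

The threshold $\eta$ ranges over a non-compact set, on which $\phi_\beta$ need not be bounded below. Both difficulties disappear if we use instead

$$f_\beta(x,\lambda,y):=\big((1-\lambda)g(x,y)+\lambda\big)_+-(1-\beta)\lambda,\qquad \lambda\in[0,1].$$

This function is continuous and satisfies $f_\beta\ge-1$.

**Lemma 1** (Compact form of the constraint)

(i) *We have $\mathcal G(\beta)=\{x\in X:\mathbb E f_\beta(x,\lambda,\xi)\le0\text{ for some }\lambda\in[0,1]\}$. The same formula with the sample mean gives $\mathcal G_N(\beta)$.*

(ii) *The sets $\mathcal G(\beta)$ and $\mathcal G_N(\beta)$ are compact, contain $\mathcal G$, and decrease as $\beta$ increases.*

(iii) *$\bigcap_{\beta\in(0,1)}\mathcal G(\beta)=\mathcal G$.*

We call a level $\beta$ *regular* if either $\mathcal G(\beta)=\mathcal G$ or the CVaR constraint can be met strictly, that is,

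$$\mathbb E\,\phi_\beta(\bar x,\bar\eta,\xi)<0\quad\text{for some }(\bar x,\bar\eta)\in X\times\mathbb R. \tag{2}$$

**Proposition 1**

(i) *If $\Pr(g(\bar x,\xi)=0)=0$ for some $\bar x\in\mathcal G$, then every $\beta\in(0,1)$ is regular.*

(ii) *In all cases, at most one $\beta\in(0,1)$ fails to be regular.*

Section 2 of [1] works with losses for which $\Pr\big(g(x,\xi)\ge\mathrm{VaR}_\beta(g(x,\xi))\big)=1-\beta$ at each level $\beta$, where VaR denotes the quantile. Such losses have no atoms. In that setting, therefore, every level is regular as soon as $\mathcal G\neq\emptyset$.

## 3 Convergence of the sample-based solutions

We need only one probability estimate, which concerns a single random variable.

**Lemma 2** (Chernoff's bound) *Let $W_1,W_2,\dots$ be independent copies of a real random variable $W$. Suppose that $\mathbb E e^{t_0W}<\infty$ for some $t_0>0$ and that $\mathbb EW\in[-\infty,0)$. Then there is $\alpha>0$ such that $\Pr(W_1+\dots+W_N\ge0)\le e^{-\alpha N}$ for all $N\geq 1$.*

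Because $f_\beta\geq-1$, this estimate applies to infeasible decisions whatever the tails of $g$.

**Lemma 3** (Exclusion of infeasible decisions) *If $K\subset X$ is compact and $K\cap\mathcal G(\beta)=\emptyset$, then there are $C,\alpha>0$ such that*

$$\Pr\big(K\cap\mathcal G_N(\beta)\ne\emptyset\big)\le Ce^{-\alpha N}\quad\text{for all }N\ge1.$$

Here and below, a probability bound means that the event lies in a measurable event obeying the bound. No measurable selection of solutions is needed.

Suppose that $\mathcal G\neq\emptyset$. By Lemma 1 all three problems then have optimal solutions. Write $\hat X$, $\hat X(\beta)$ and $\hat X_N(\beta)$ for the sets of minimizers of $h$ over $\mathcal G$, $\mathcal G(\beta)$ and $\mathcal G_N(\beta)$. Write $\hat\vartheta$ and $\hat\vartheta(\beta)$ for the first two optimal values, and $d(x,S)$ for the distance from $x$ to a set $S$.

**Theorem 1** (Exponential convergence) *Let $X$ be compact, $h$ and $g$ continuous, and $\mathcal G\ne\emptyset$. Fix $\varepsilon>0$.*

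(i) *Suppose that $X$ is convex, that $g(\cdot,y)$ is convex for each $y\in Y$, and that for each $x\in X$ there is $t>0$ with $\mathbb Ee^{tg(x,\xi)}<\infty$. Then for every regular $\beta$ there are $C,\alpha>0$ such that, for all $N\ge1$,*

$$\Pr\big(d(x,\hat X(\beta))\ge\varepsilon\ \text{ for some }x\in\hat X_N(\beta)\big)\le Ce^{-\alpha N}.$$

(ii) *Without the additional assumptions of* (i), *there are $\beta_0\in(0,1)$ and $C,\alpha>0$ such that, for all $N\ge1$,*

$$\Pr\big(d(x,\hat X)\ge\varepsilon\ \text{ for some }\beta\in[\beta_0,1)\text{ and some }x\in\hat X_N(\beta)\big)\le Ce^{-\alpha N}.$$

We compare this with [1, Theorem 7]. There $X$ is compact and convex, an assumption introduced in Sect. 3.2 of [1] and used in the proof. The listed hypotheses are:

- (a) $\mathcal G\ne\emptyset$;
- (b) $g$ is convex in $x$;
- (c) $g(\cdot,\xi)$ has a Lipschitz modulus whose moment generating function is finite near zero;
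- (d) each $g(x,\xi)$ has a moment generating function that is finite near zero;
- (e) $h$ is Lipschitz and satisfies a growth condition.

The second part adds a Slater condition for MnCnMx and a consistent tail condition on $g$. Our part (i) uses (a), (b) and the upper-tail half of (d). Our part (ii) uses (a) alone. Since it covers all $\beta\ge\beta_0$ at once, the level may be chosen in that range after seeing the sample.

Regularity is not listed in [1], because Step 1 of the proof there deduces (2) from (a). By Proposition 1(i) this deduction is valid for atomless losses, so Theorem 1 contains the original theorem in its setting. If atoms are admitted, Proposition 1(ii) gives the first part at all levels but at most one. The next example shows that (a)–(e) cannot give more.

**Example 1** Take $X=[0,1]$, $h(x)=-x$, $g(x,y)=xy$ and $\beta=1/2$, with $\xi$ uniform on $[-3,1]$. Then $\mathcal G=\{0\}$. Since $\mathbb E\,\phi_\beta(x,-x,\xi)=0$ for every $x\in X$, we have $\mathcal G(\beta)=[0,1]$ and $\hat X(\beta)=\{1\}$. Conditions (a)–(e) all hold.

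Let $N$ be even. Consider the event that exactly $N/2$ sample points exceed $-1$ and that these points have a positive sum. Conditional on exceeding $-1$, the points are uniform on $(-1,1]$. By symmetry, the event has probability

$$\frac12\binom N{N/2}2^{-N}\ge\frac1{2(N+1)}.$$

On this event, for every $x>0$ and every $\eta$,

$$\eta+\frac2N\sum_{j=1}^N(x\xi^j-\eta)_+\ \ge\ \eta+\frac2N\sum_{j:\,\xi^j>-1}(x\xi^j-\eta)\ =\ \frac{2x}N\sum_{j:\,\xi^j>-1}\xi^j\ >\ 0.$$

Thus $\hat X_N(\beta)=\{0\}$ with probability at least $1/(2N+2)$, and no exponential bound holds at this level.

## 4 CVaR approximation of the supremum

The original route to Theorem 1(ii) begins with the deterministic bounds of [1, Theorem 1]. We do not use them, but they are of independent interest and we include them for completeness. Our proof of them is a condensed version of the quantile argument in [1], and we claim no new idea for it.

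Let $F_x$ be the distribution function of $g(x,\xi)$, and set

$$q_x(t):=\inf\{a:F_x(a)\ge t\},\qquad c_x(\beta):=\frac1{1-\beta}\int_\beta^1q_x(t)\,dt,\qquad g_x^*:=\sup_{y\in Y}g(x,y).$$

Thus $q_x(\beta)$ is the value at risk, and $c_x(\beta)$ is the CVaR in the quantile form used in [1, Sect. 2].

**Theorem 2** ([1, Theorem 1]) *Let $x\in X$.*

(i) *Both $q_x(\beta)$ and $c_x(\beta)$ tend to $g_x^*$ as $\beta\to1$.*

(ii) *Suppose that $g(x,\xi)$ has no atom at $g_x^*$, as in the setting of* [1], *and that $F_x$ has a positive non-increasing derivative on a non-empty interval $(a_0,g_x^*)$. Then $q_x$ is convex on $(F_x(a_0),1)$, and for $\beta$ in this interval*

$$q_x\big((1+\beta)/2\big)\le c_x(\beta)\le\tfrac12\big(q_x(\beta)+g_x^*\big).$$

(iii) *Suppose that $g_x^*<\infty$ and that there are $\kappa,\tau>0$ and $\beta_0\in(0,1)$ with $1-F_x(a)\ge\kappa(g_x^*-a)^\tau$ for all $a\in(q_x(\beta_0),g_x^*)$. Then for $\beta\in(\beta_0,1)$,*

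$$g_x^*-c_x(\beta)\le\frac\tau{1+\tau}\Big(\frac{1-\beta}\kappa\Big)^{1/\tau}.$$

*In particular, the bound is uniform on $X$ if the same $\kappa,\tau,\beta_0$ serve for every $x$.*

## 5 Conclusion

A sampled constraint can lead to a wrong solution in two ways: it can accept a bad decision, or it can reject all the good ones. On a compact set of infeasible decisions, the first error is exponentially rare for any continuous loss, because the constraint can be written with an integrand that is bounded below. The second error needs to be controlled at only one point, and this is the sole use of convexity and light tails. When the target is the robust problem, the second error cannot occur. As in [1], the constants obtained are not explicit.

## Appendix

**Proof of Lemma 1** We treat $\mathcal G(\beta)$. The arguments for (i) and (ii) apply unchanged to the empirical distribution, which gives the claims for $\mathcal G_N(\beta)$.

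Part (i). No $\eta>0$ satisfies the original constraint, since $\phi_\beta\ge\eta$. The value $\lambda=1$ never satisfies the new one, since $f_\beta(x,1,y)=\beta>0$. The remaining values correspond under the bijection $\eta=-\lambda/(1-\lambda)$ from $[0,1)$ onto $(-\infty,0]$, and then

$$f_\beta(x,\lambda,y)=(1-\beta)(1-\lambda)\,\phi_\beta(x,\eta,y).$$

Part (ii). As $f_\beta\ge-1$, Fatou's lemma shows that $\mathbb Ef_\beta(x,\lambda,\xi)$ is lower semicontinuous in $(x,\lambda)$. Hence $\mathcal G(\beta)$ is the projection of a compact subset of $X\times[0,1]$. Taking $\lambda=0$ shows that $\mathcal G\subset\mathcal G(\beta)$. The sets decrease because $f_\beta$ is non-decreasing in $\beta$.

Part (iii). Let $x\in\mathcal G(\beta)$, with $\lambda$ as in (i). If $\lambda=0$, then $g(x,\xi)\le0$ almost surely. If $\lambda>0$, then

$$\lambda\Pr(g(x,\xi)>0)\le\mathbb E\big((1-\lambda)g(x,\xi)+\lambda\big)_+\le(1-\beta)\lambda.$$

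In both cases $\Pr(g(x,\xi)>0)\le1-\beta$. If this holds for every $\beta$, then $x\in\mathcal G$ by (1). The reverse inclusion is in (ii). □

**Proof of Proposition 1** Part (i). Here $g(\bar x,\xi)<0$ almost surely, so $\Pr(g(\bar x,\xi)>-s)<1-\beta$ for some $s>0$. Then

$$\mathbb E(g(\bar x,\xi)+s)_+\le s\Pr(g(\bar x,\xi)>-s)<(1-\beta)s,$$

which is (2) with $\bar\eta=-s$.

Part (ii). Suppose that (2) fails at $\beta$. Let $\beta'>\beta$ and $x\in\mathcal G(\beta')$, and choose $\eta\le0$ with $\mathbb E\,\phi_{\beta'}(x,\eta,\xi)\le0$. If $\mathbb E(g(x,\xi)-\eta)_+$ were positive, lowering $\beta'$ to $\beta$ would make this inequality strict and give (2). So $g(x,\xi)\le\eta\le0$ almost surely, and $x\in\mathcal G$ by (1). Thus $\mathcal G(\beta')=\mathcal G$, and every level above a non-regular level is regular. □

**Proof of Lemma 2** The quotient $(e^{tW}-1)/t$ is integrable at $t=t_0$ and decreases to $W$ as $t\downarrow0$. By monotone convergence, its mean is negative for some $t>0$. For this $t$ we have $e^{-\alpha}:=\mathbb Ee^{tW}<1$. Now apply Markov's inequality to $e^{t(W_1+\dots+W_N)}$. □

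**Proof of Lemma 3** Let $T=K\times[0,1]$ and $u\in T$. By Lemma 1(i), $\mathbb Ef_\beta(u,\xi)>0$. For an open ball $B$ centred at $u$, put

$$f_B(y):=\inf_{v\in B\cap T}f_\beta(v,y)\ \ge\ -1.$$

This function is upper semicontinuous, hence measurable, and it increases to $f_\beta(u,y)$ as $B$ shrinks to $u$. By monotone convergence, $\mathbb Ef_B(\xi)>0$ for some such $B$. Finitely many of these balls, say $B_1,\dots,B_k$, cover $T$.

If $K$ meets $\mathcal G_N(\beta)$, then $\sum_jf_\beta(v,\xi^j)\le0$ for some $v\in T$. Consequently $\sum_jf_{B_i}(\xi^j)\le0$ for some $i$. Lemma 2, applied to $W=-f_{B_i}(\xi)\le1$, bounds the probability of the $i$th of these events by $e^{-\alpha_iN}$ with $\alpha_i>0$. Summing over $i$ gives the result. □

**Proof of Theorem 1** Part (i). Let $A=\{x\in X:d(x,\hat X(\beta))\ge\varepsilon\}$. On the compact set $A\cap\mathcal G(\beta)$ we have $h>\hat\vartheta(\beta)$, so there is $\ell>\hat\vartheta(\beta)$ with $h>\ell$ on that set. The compact set

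$$K=\{x\in A:h(x)\le\ell\}$$

is therefore disjoint from $\mathcal G(\beta)$.

Next we find $z\in X$ with $h(z)\le\ell$ for which $\Pr(z\notin\mathcal G_N(\beta))$ is exponentially small. Take $x^*\in\hat X(\beta)$. If $\mathcal G(\beta)=\mathcal G$, then $z=x^*$ always lies in $\mathcal G_N(\beta)$. Otherwise (2) holds. Choose $\eta^*$ with $\mathbb E\,\phi_\beta(x^*,\eta^*,\xi)\le0$, and set

$$(z,\eta)=(1-s)(x^*,\eta^*)+s(\bar x,\bar\eta),$$

with $s\in(0,1)$ so small that $h(z)\le\ell$. Since $\phi_\beta$ is convex in $(x,\eta)$, the variable $W=\phi_\beta(z,\eta,\xi)$ has negative mean. Moreover,

$$e^{tW}\le e^{t\eta}\big(1+e^{t(g(z,\xi)-\eta)/(1-\beta)}\big),$$

which is integrable for small $t>0$. Lemma 2 now gives $\Pr(z\notin\mathcal G_N(\beta))\le e^{-\alpha' N}$ for some $\alpha'>0$.

If $z\in\mathcal G_N(\beta)$, then every $x\in\hat X_N(\beta)$ has $h(x)\le\ell$, so any such $x$ in $A$ lies in $K$. Hence

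$$\Pr\big(A\cap\hat X_N(\beta)\ne\emptyset\big)\le\Pr\big(z\notin\mathcal G_N(\beta)\big)+\Pr\big(K\cap\mathcal G_N(\beta)\ne\emptyset\big),$$

and Lemma 3 bounds the last term.

Part (ii). The compact set

$$K=\{x\in X:d(x,\hat X)\ge\varepsilon,\ h(x)\le\hat\vartheta\}$$

is disjoint from $\mathcal G$. By Lemma 1, the sets $K\cap\mathcal G(\beta)$ are compact and nested, with empty intersection. So $K\cap\mathcal G(\beta_0)=\emptyset$ for some $\beta_0\in(0,1)$.

For every $\beta\ge\beta_0$ we have $\mathcal G\subset\mathcal G_N(\beta)\subset\mathcal G_N(\beta_0)$. Every $x\in\hat X_N(\beta)$ therefore satisfies $h(x)\le\hat\vartheta$ and lies in $\mathcal G_N(\beta_0)$. If also $d(x,\hat X)\ge\varepsilon$, then $x\in K\cap\mathcal G_N(\beta_0)$. Lemma 3 at the level $\beta_0$ completes the proof. □

**Proof of Theorem 2** We drop the subscript $x$. Let $U$ be uniform on $(\beta,1)$, so that $c(\beta)=\mathbb E\,q(U)$.

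Part (i). For $a<g^*$, the set $\{y\in Y:g(x,y)>a\}$ is non-empty and relatively open, so $F(a)<1$. For $\beta>F(a)$ we then have $a<q(\beta)\le c(\beta)\le g^*$.

Part (ii). The function $F$ is an increasing concave bijection from $(a_0,g^*)$ onto $(F(a_0),1)$, so its inverse $q$ is convex. Jensen's inequality gives the lower bound. The upper bound is trivial if $g^*=\infty$. Otherwise $q$ lies below the chord from $(\beta,q(\beta))$ to $(1,g^*)$, and averaging gives the bound.

Part (iii). For $t\in(\beta_0,1)$, put $a_t=g^*-((1-t)/\kappa)^{1/\tau}$. If $q(t)<a_t$, then any $a\in(q(t),a_t)$ would satisfy

$$1-t\ge1-F(a)\ge\kappa(g^*-a)^\tau>1-t,$$

which is impossible. Hence $g^*-q(t)\le((1-t)/\kappa)^{1/\tau}$, and averaging over $t\in(\beta,1)$ gives the result. □
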